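# Lipschitz distance and the mean stretch of classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\log D$ be the least Lipschitz distance from a finite metric space to a classification tree; single link clustering attains it. This note determines what is gained when the largest stretch of a pair of points is replaced by a mean, for trees that contract no distance. There is always a classification tree of root mean square stretch $O(D^{1/3})$, whatever the number of points. The exponent $1/3$ cannot be lowered, even with additive trees. If the tree must stay within Lipschitz distance $\log D+\lambda$, the worst case has order $D^{1/3}+D/(1+\lambda)$. Without that constraint, the worst case of every $\ell_q$ mean, $1\le q\le\infty$, is found up to absolute constants. For each individual space, a path formula also gives, up to an absolute constant, the tail bounds on the stretch that can be met for every weighting of the points.

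*Mathematics Subject Classification:* 62H30, 54E35, 68R12.

*Key words & Phrases:* Lipschitz distance, hierarchical clustering, single link clustering, $\ell_q$-distortion.

## 1. Classification trees.

Throughout, $M$ is a finite set with at least two points and $d$ is a metric on it. In Sections 3 and 4, $d$ may be any definite dissimilarity: the triangle inequality is not needed there unless stated.

A classification tree is identified with its ultrametric $u$, where $u(x,y)$ is the level at which $x$ and $y$ first share a cluster. An *additive tree* is a metric obtained by placing the points of $M$ in a tree with positive edge lengths, extra vertices being allowed. Every classification tree is an additive tree.

The Lipschitz distance is
$$\delta_L(d,u)=\log\Big(\max_{x\ne y}\frac{u(x,y)}{d(x,y)}\cdot\max_{x\ne y}\frac{d(x,y)}{u(x,y)}\Big).$$
A path is a sequence of points of $M$. Following [Hazewinkel, 1995], let $sas(x,y)$ be the least possible length of the longest step of a path from $x$ to $y$, and let $dsq(M)=\max_{x\ne y} d(x,y)/sas(x,y)$. The function $sas$ is the single link ultrametric, and
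$$sas\le d\le dsq(M)\,sas. \tag{1.1}$$
Hazewinkel proved that the least value of $\delta_L(d,u)$ over classification trees is $\log dsq(M)$.

Below, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 2. Stretch.

Hazewinkel's note ends with an example in which more natural clusterings score no better than single link, because one separated pair of neighbours settles the Lipschitz distance. This suggests asking how far his bound can be improved when the pairs are averaged.

Scalar factors do not affect $\delta_L$, so only trees $u\ge d$ are considered. The *stretch* of a pair is $s(x,y)=u(x,y)/d(x,y)$. A *weighting* is a strictly positive probability measure $\mu$ on $M$. Probabilities and expectations refer to $\mu\otimes\mu$ conditioned on $x\ne y$, and
$$\|s\|_q=(\mathbf E\,s^q)^{1/q}. \tag{2.1}$$
For equal weights this is the usual $\ell_q$-distortion. By Hazewinkel's theorem the least value of $\|s\|_\infty$ is $dsq(M)$.

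The closest earlier work is [Abraham, Bartal, and Neiman, 2015]. For equal weights it gives a classification tree with $\|s\|_q=O(1)$ for fixed $q<2$, with $\|s\|_2=O(\sqrt{\log|M|})$, and with $\|s\|_q=O(|M|^{1-2/q})$ for fixed $q>2$. These bounds are sharp in terms of $|M|$. For $q=2$ the two papers together thus give $O(\min\{dsq(M),\sqrt{\log|M|}\})$. The correct dependence on $dsq(M)$ is its cube root.

2.2. *Theorem.* Let $D\ge1$ and $\lambda\ge0$.

(i) Every weighted metric space with $dsq(M)\le D$ has a classification tree $u$ with
$$d\le u\le De^{\lambda}d\qquad\text{and}\qquad \|s\|_2\le C\Big(D^{1/3}+\frac D{1+\lambda}\Big).$$

(ii) There is a metric space with equal weights and $dsq(M)\le D$ on which every additive tree $u\ge d$ has $\|s\|_2\ge cD^{1/3}$.

(iii) There is a metric space with equal weights and $dsq(M)\le D$ on which every additive tree $u\ge d$ with $\delta_L(d,u)\le\log D+\lambda$ has $\|s\|_2\ge cD/(1+\lambda)$.

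So all Lipschitz optimal trees of a space may have root mean square stretch of order $D$. To guarantee order $D^{1/3}$, an excess Lipschitz distance of order $D^{2/3}$ is necessary and sufficient.

Let $A_q(D)$ be the supremum, over weighted metric spaces with $dsq(M)\le D$, of the least $\|s\|_q$ of a classification tree $u\ge d$.

2.3. *Theorem.* Uniformly in $D\ge1$ and $q$,
$$A_q(D)\asymp\begin{cases}\min\{(2-q)^{-1/2},\,D^{1/3}\}, & 1\le q<2,\\[2pt] D^{1/3}+(1-2/q)\,D, & 2\le q\le\infty.\end{cases}$$
The lower bounds hold also for equal weights and additive trees.

Sections 3 and 4 extend Hazewinkel's formula from the maximum of the stretch to its distribution. Section 5 proves 2.2(i), Section 6 proves 2.2(ii) and (iii), and Section 7 proves 2.3.

## 3. A universal lower bound.

Let $\psi:(0,\infty)\to[0,\infty)$ be nonincreasing. Put
$$\Lambda_\psi(M)=\min\ \sum_{i=1}^k\psi\Big(\frac{d(x_0,x_k)}{d(x_{i-1},x_i)}\Big), \tag{3.1}$$
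where the minimum is over all paths $x_0,\dots,x_k$ of distinct points, $k\ge1$. Let $K_\psi(M)$ be the infimum of the $K\ge0$ such that every weighting admits a classification tree $u\ge d$ with
$$\Pr(s\ge t)\le K^2\psi(t)^2\quad\text{for all }t>0. \tag{3.2}$$
If there is no such $K$, then $K_\psi(M)=\infty$.

3.3. *Theorem.* $K_\psi(M)\ge 1/(\sqrt2\,\Lambda_\psi(M))$.

*Proof.* Write $\Lambda=\Lambda_\psi(M)$. Take a minimizing path and put $t_i=d(x_0,x_k)/d(x_{i-1},x_i)$. For any ultrametric $u\ge d$, some step has $u(x_{i-1},x_i)\ge u(x_0,x_k)\ge d(x_0,x_k)$, and so has stretch at least $t_i$.

If $\Lambda=0$, then $\Pr(s\ge t_i)>0=\psi(t_i)$, and no $K$ will do. Otherwise let each step $i$ give mass $\psi(t_i)/2\Lambda$ to each of its ends. Counting both orders of the stretched step gives $\Pr(s\ge t_i)\ge\psi(t_i)^2/2\Lambda^2$. Mixing in an arbitrarily small uniform weight makes the weighting strictly positive. ∎

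## 4. Divisive clustering.

Both constructions in this note use the following scheme from [Abraham, Bartal, and Neiman, 2015]. A cluster $X$ of diameter $\Delta>0$, initially $M$, is split into nonempty parts $S$ and $X\setminus S$. One sets $u=\Delta$ on the pairs so separated and continues inside both parts. The result is a classification tree $u\ge d$. Suppose that, for some function $\Phi$, every split satisfies
$$\sum_{x\in S,\ y\in X\setminus S}\mu(x)\mu(y)\,\Phi\Big(\frac{\Delta}{d(x,y)}\Big)\le B\,\mu(S)\mu(X\setminus S). \tag{4.1}$$
Each pair is separated exactly once, so summation gives $\mathbf E\,\Phi(s)\le B$. In checking (4.1) one may assume $\mu(X)=1$.

The one-sided maximal inequality [Riesz, 1932] is also needed. If $\theta:\mathbf R\to\mathbf R$ is nondecreasing with total increase $V$, and $\gamma>0$, then
$$\big|\{r:\ \theta(r+w)-\theta(r)>\gamma w\text{ for some }w>0\}\big|\le V/\gamma. \tag{4.2}$$
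The same holds with $\theta(r)-\theta(r-w)$.

4.3. *Lemma.* Let $X$ be weighted by $\mu$, and let $h:X\to\mathbf R$ satisfy $\max h-\min h\ge\Lambda>0$. There is a nonempty proper subset $S=\{h<r\}$ such that, for all $w\ge0$,
$$\sum_{x\in S,\ y\notin S,\ h(y)-h(x)\le w}\mu(x)\mu(y)\le\Big(\frac{2\pi w}\Lambda\Big)^2\mu(S)\mu(X\setminus S).$$

*Proof.* Apply (4.2) on both sides to $\theta(r)=\arcsin\sqrt{\mu(h\le r)}$, with $\gamma=\pi/\Lambda$. Each exceptional set has measure at most $\Lambda/2$, and one of them contains an interval to the left of $\min h$. So some $r\in(\min h,\max h)$, not a value of $h$, lies in neither.

Fix $w>0$ and put $\alpha=\pi w/\Lambda$, $\theta=\theta(r)$, $\xi=\theta-\theta(r-w)$ and $\zeta=\theta(r+w)-\theta$. Then $\xi,\zeta\le\alpha$. The sum is at most $UV$, where
$$U=\sin^2\theta-\sin^2(\theta-\xi)=\sin\xi\,\sin(2\theta-\xi),$$
$$V=\sin^2(\theta+\zeta)-\sin^2\theta=\sin\zeta\,\sin(2\theta+\zeta).$$
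Replacing $\theta$ by $\pi/2-\theta$ exchanges the two forms, so assume $\theta\le\pi/4$. With $a=\sin\xi\le\alpha$,
$$0\le U\le a(\sin2\theta-a\cos2\theta),\qquad V\le\alpha(\sin2\theta+\alpha\cos2\theta).$$
Since $a(\sin2\theta+\alpha\cos2\theta)\le\alpha(\sin2\theta+a\cos2\theta)$, it follows that
$$UV\le\alpha^2\sin^22\theta=4\alpha^2\mu(S)\mu(X\setminus S).\qquad∎$$

4.4. *Theorem.* The bound of Theorem 3.3 is attained on every space up to an absolute constant:
$$\frac1{\sqrt2\,\Lambda_\psi(M)}\le K_\psi(M)\le\frac{2\pi}{\Lambda_\psi(M)}.$$

*Proof.* Assume $\Lambda=\Lambda_\psi(M)>0$. In a cluster $X$ choose $x_0,x_1$ with $d(x_0,x_1)=\Delta$. Give a step from $x$ to $y$ the cost $\psi(\Delta/d(x,y))$, and let $h(x)$ be the least cost of a path from $x_0$ to $x$. Then $h(x_0)=0$ and $h(x_1)\ge\Lambda$. Moreover $\Delta/d(x,y)\ge t$ implies $|h(x)-h(y)|\le\psi(t)$. The split of Lemma 4.3 therefore satisfies (4.1) for every $t$, with $\Phi$ the indicator of $[t,\infty)$ and $B=(2\pi\psi(t)/\Lambda)^2$. ∎

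4.5. *Remark.* Let $\psi$ be the indicator of $(0,T]$. Then $\Lambda_\psi(M)>0$ exactly when $dsq(M)\le T$, and $K_\psi(M)<\infty$ exactly when some classification tree has $d\le u\le Td$. So Theorem 4.4 contains Hazewinkel's value of the least Lipschitz distance, with no loss of constant.

4.6. *Corollary.* Every weighted metric space has a classification tree $u\ge d$ with $\Pr(s\ge t)\le(2\pi/t)^2$ for all $t>0$.

Indeed, for $\psi(t)=1/t$ the triangle inequality gives $\Lambda_\psi(M)\ge1$. Apart from the constant, this corollary is the ultrametric theorem of Abraham, Bartal, and Neiman; their preprint has $150$ in place of $2\pi$.

## 5. Root mean square stretch.

The tail bound 4.6 just fails to give a second moment. To control that moment, the threshold $r$ will be allowed to vary from one single link cluster to another.

The two lemmas of this section concern the following data: a finite set $X$ weighted by $\mu$, a function $h:X\to[0,1]$, an integer $n\ge1$, and a pseudo-ultrametric $v$ on $X$ (distinct points may be at distance $0$). It is assumed that the nonzero values of $v$ are at least $2^{-n}$, and that $v(x,y)=0$ implies $h(x)=h(y)$.

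Put $\rho(x,y)=\max\{v(x,y),|h(x)-h(y)|\}$. The *price* of a pair with $v(x,y)>0$ is
$$\frac{\mu(x)\mu(y)}{\rho(x,y)^2}\ \ \text{ if }|h(x)-h(y)|\le v(x,y),\qquad \frac{\mu(x)\mu(y)}{n\,\rho(x,y)^2}\ \ \text{ otherwise.} \tag{5.1}$$
The pair has *scale* $i\in\mathbf Z$ if $2^{-i-8}<\rho(x,y)\le2^{-i-7}$. All scales are less than $n$.

A *$j$-class* is an equivalence class of the relation $v\le2^{-j-7}$. A pair of scale $i$ lies in one $i$-class. Call it *crossing* if it meets two $(i+1)$-classes. Its price is at most $C4^i\mu(x)\mu(y)$. If it is not crossing, then $v(x,y)<\rho(x,y)$, and its price is at most $C4^i\mu(x)\mu(y)/n$.

For $Y\subset X$ and an interval $I$, define the density
$$\operatorname{den}(Y,I)=\mu(Y\cap h^{-1}I)/|I|.$$
Dyadic intervals are closed on the left and open on the right. A function $\tau$ *separates* a pair if exactly one of its points satisfies $h<\tau$.

5.2. *Lemma.* There is an absolute constant $C_0$ with the following property. Let $k\ge0$ be an integer, let $Y\subset X$, and let $I$ be a dyadic interval of length $2^{-k}$ or the union of two adjacent ones. Then there is a function $\tau:Y\to I$, with $\tau(x)=\tau(y)$ whenever $v(x,y)=0$, such that the pairs in $Y$ of scale at least $k$ separated by $\tau$ have total price at most $C_0\operatorname{den}(Y,I)^2$.

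*Proof.* Use downward induction on $k$. For $k\ge n$ there are no such pairs. Let $k<n$ and $a=\operatorname{den}(Y,I)$. If $a=0$, take $\tau$ to be the midpoint of $I$. So let $a>0$, and put $k_0=k+7$.

*Leaders.* A *cell* of generation $j$, where $k_0\le j\le n+7$, is a dyadic subinterval of $I$ of length $2^{-j}$. Adjacent cells of the same generation are *neighbours*.

Each cell $J$ gets a *pool* $P(J)$ and a *leader* $H(J)$. The pool is $Y$ in generation $k_0$, and otherwise it is the leader of the parent cell. If $J$ has generation $j$, the $j$-classes divide $P(J)$ into parts. The leader is a part of greatest density in $J$, and the other parts are *dropped* at $J$. Put
$$\beta(J)=\operatorname{den}(P(J)\setminus H(J),J),\qquad Z(J)=\operatorname{den}(H(J),J)+\sum_{\text{cells }J''\supseteq J}\beta(J'').$$
A point $x$ is dropped at most once along the cells containing $h(x)$. Hence
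$$\sum_J|J|\,\beta(J)\le a|I|. \tag{5.3}$$
The mean of $Z$ over the two children of $J$ is $Z(J)$, and its mean over generation $k_0$ is $a$.

Put $b=5a/4$. Call a cell *heavy* if it is contained in a cell, possibly itself, with $Z>b$. By the mean value property just noted, the heavy cells cover at most $4/5$ of $I$. A part dropped at a cell $J$ that is not heavy has density at most $b/2$ in $J$, since the leader is at least as dense.

*Choice of a point.* For $r\in I$ let $J_j$ be the cell of generation $j$ containing $r$. Let $\beta_j$ be the sum of $\beta$ over $J_j$ and its neighbours. Choose $r$ so that:

(a) no $J_j$ is heavy;

(b) $r$ is at distance at least $4\cdot2^{-k_0}$ from the ends of $I$;

(c) $\mu\{x\in Y: h(x)\in I,\ |h(x)-r|\le w\}\le100aw$ for all $w>0$;

(d) $\sum_j\beta_j\le100a$;

(e) there are at most $100$ values of $j$ for which $J_j$ is not heavy but has a heavy neighbour.

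Conditions (a) and (b) exclude proportions at most $4/5$ and $1/16$ of $I$. Condition (c) excludes at most $4/100$, by (4.2) on both sides with $\gamma=50a$. By (5.3) the sum in (d) has mean at most $3a$, so (d) excludes at most $3/100$. A cell counted in (e) abuts a maximal heavy cell $G$ of at least its own length. The count in (e) therefore has integral at most
$$\sum_G\ \sum_{2^{-j}\le|G|}2\cdot2^{-j}\le4|I|,$$
so (e) excludes at most $4/100$. These proportions add up to less than $1$, so $r$ exists.

*Construction of $\tau$.* Let $f$ be the first generation in which $J_f$ has a neighbour $J'$ that is not heavy and has a different leader. If this never happens, let $f=n+7$ and $J'=\emptyset$. For $j\le f$, a neighbour of $J_j$ that is not heavy has the same pool as $J_j$. This is clear for $j=k_0$. For larger $j$, the two parents are equal or are non-heavy neighbours of generation less than $f$, so their leaders agree.

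The parts dropped at $J_{k_0},\dots,J_f$, together with $H(J_f)$, partition $Y$. On a part dropped at $J_j$, define $\tau$ by the induction hypothesis for $j$ and $J_j$. On $H(J_f)$, use the hypothesis for $f$ and $J_f\cup J'$; if $J'=\emptyset$, this last application involves no pairs. Points at $v$-distance $0$ lie in the same part, so they get the same value of $\tau$.

Let $z=\operatorname{den}(H(J_f),J_f)$, so that $0\le z\le b$. The dropped parts have densities at most $b/2$, with sum at most $b-z$. If $J'\ne\emptyset$, then $H(J_f)$ is dropped at $J'$, so its density in $J_f\cup J'$ is at most $z/2+b/4$. The pairs covered by the induction hypothesis therefore have total price at most
$$C_0\Big[\frac b2(b-z)+\Big(\frac z2+\frac b4\Big)^2\Big]=C_0\Big[\frac9{16}b^2-\frac{z(b-z)}4\Big]\le\frac{225}{256}\,C_0a^2. \tag{5.4}$$

*The remaining pairs.* Consider a separated pair of scale $i\ge k$ that is not covered by (5.4). Each part is the intersection of $Y$ with a $j$-class for some $j\le f$. Hence $i<f$, and if $i\ge k_0$ the pair lies in $H(J_i)$. Because the pair is separated, both its $h$-values are within $2^{-i-7}$ of the interval spanned by its two $\tau$-values.

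First let $k\le i<k_0$. All values of $\tau$ lie in $J_{k_0}\cup J'$, so both $h$-values are within $3\cdot2^{-k_0}$ of $r$. By (b) and (c), these pairs have total price at most $Ca^2$.

Now let $k_0\le i<f$. On $H(J_i)$ the values of $\tau$ lie in $J_{i+1}\cup J'$, so both $h$-values are within $2\cdot2^{-i}$ of $r$. By (b) and (c), the points involved have total weight at most $200a2^{-i}$. So at scale $i$ the crossing pairs contribute at most $Ca^2$, and the others at most $Ca^2/n$. There are at most $n$ scales, so the non-crossing pairs contribute at most $Ca^2$ in all.

For the crossing pairs put $j=i+1$. By (a) and (e), there are at most $101$ scales for which $j=f$ or $J_j$ has a heavy neighbour. These contribute at most $Ca^2$.

At any other scale, $J_j$ and its two neighbours have the same pool and the same leader. Both $h$-values lie in these three cells, because $J'$ extends at most $2^{-j-1}$ beyond $J_j$. One point of a crossing pair lies outside the common leader, and such points have total weight at most $2^{-j}\beta_j$. So this scale contributes at most
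$$C4^i\cdot200a2^{-i}\cdot2^{-j}\beta_j\le Ca\beta_j.$$
By (d) the sum over these scales is at most $Ca^2$.

The remaining pairs thus have total price at most $C_1a^2$, where $C_1$ does not depend on $C_0$. In view of (5.4), $C_0=9C_1$ closes the induction. ∎

5.5. *Lemma.* Suppose that $h$ takes the values $0$ and $1$. There is a nonempty proper subset $S\subset X$ that separates no pair with $v=0$, and such that the separated pairs have total price at most $C\mu(S)\mu(X\setminus S)$.

*Proof.* Replacing $h$ by $1-h$ if necessary, assume $\mu(h\ge1/2)\ge1/2$. A radius is now chosen by a growth condition, as in [Abraham, Bartal, and Neiman, 2015], but with exponent $3$.

Let $F(t)=\mu(h<t)$. Let $k$ be the least integer $k\ge2$ with $F(2^{-k})\ge8^{-k}$; it exists because $\mu(h=0)>0$. Put $\delta=2^{-k}$. By minimality, $F(t)\le64t^3$ for all $t\ge\delta$.

Apply Lemma 5.2 to $Y=X$ and $I=[\delta,2\delta)$, and let $S=\{h<\tau\}$. This set separates no pair with $v=0$. Since $\{h<\delta\}\subset S\subset\{h<2\delta\}$, we have $\mu(S)\ge\delta^3$ and $\mu(X\setminus S)\ge1/2$. The separated pairs of scale at least $k$ have total price at most
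$$C_0(F(2\delta)/\delta)^2\le C\delta^4\le C\mu(S).$$

The other pairs have $\rho>2^{-7}\delta$. For $x\in S$ and $t\ge2^{-7}\delta$,
$$\mu\{y:\rho(x,y)\le t\}\le F(2\delta+t)\le\min\{1,Ct^3\}.$$
The sum of $t^{-2}\min\{1,Ct^3\}$ over all integer powers $t$ of $2$ is finite. So these pairs also have total price at most $C\mu(S)$. ∎

*Proof of Theorem 2.2(i).* It suffices to treat $\lambda\le D^{2/3}$. Put
$$T=De^\lambda,\qquad \ell=\frac{2D}{1+\lambda}\ge1,\qquad n=\lceil\log_2T\rceil+1\le CD^{2/3}.$$
Consider a cluster $X$. Rescale $d$ so that $X$ has diameter $1=d(x_0,x_1)$, with $x_0,x_1\in X$. With $sas$ computed in $M$, let $\sigma=sas$ where $sas\ge1/T$, and $\sigma=0$ elsewhere. This is a pseudo-ultrametric.

Give a step the cost $d+\ell\sigma$ if $\sigma>0$, and the cost $0$ if $\sigma=0$. (Discounting part of a path is a familiar way to flatten a Lipschitz function; compare [Bate, 2020].) Let $h(x)$ be the least cost of a path from $x_0$ to $x$, truncated at $1$.

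We claim that $h(x_1)=1$. Take any path from $x_0$ to $x_1$. Let $A$ be the total $d$-length of its steps with $\sigma>0$, and let $N(g)$ be the number of its steps with $sas\ge g$. Let $1/T\le g\le1/D$. Then $N(g)\ge1$, because $sas(x_0,x_1)\ge1/D$. Removing these $N(g)$ steps leaves at most $2N(g)$ subpaths. The ends of each have $sas<g$, and so are at distance at most $Dg$ by (1.1). The triangle inequality gives
$$1\le A+2DgN(g).$$
Consequently the sum of $\sigma$ over the steps is
$$\frac{N(1/T)}T+\int_{1/T}^\infty N(g)\,dg\ \ge\ \frac{1-A}{2D}\Big(1+\log\frac TD\Big)=\frac{1-A}\ell.$$
The path therefore costs at least $1$, which proves the claim.

Apply Lemma 5.5 with $v=2\ell\sigma$. A separated pair has $d\ge\sigma\ge1/T$, so its stretch is at most $T$. Also $|h(x)-h(y)|\le d+v/2$. If $|h(x)-h(y)|\le v$, then $\rho=v\le2\ell d$. Otherwise $\rho=|h(x)-h(y)|\le2d$. In both cases $\mu(x)\mu(y)/d^2$ is at most $4(\ell^2+n)$ times the price (5.1).

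So (4.1) holds with $\Phi(t)=t^2$ and $B=C(\ell^2+n)$, and the theorem follows. ∎

## 6. Example.

Let $m\ge100$ and $1\le L\le m$ be integers. Place $m2^L$ points on a circle, with consecutive gaps $g_1,\dots,g_{m2^L}$. If $m$ divides $i$, the gap is *marked*, and $g_i$ is the largest power of $2$ dividing $i/m$. Otherwise $g_i=1$. Let $M_{m,L}$ be this set with the arc length metric. The total length of the marked gaps and the circumference are
$$G=(L/2+1)2^L,\qquad R=(m+L/2)2^L.$$
Every gap is at most $R/m$.

Suppose $2^j\le sas(x,y)<2^{j+1}$. Then $x$ and $y$ are joined by an arc with no gap longer than $2^j$. If $j<L$, this arc contains no gap whose index is divisible by $m2^{j+1}$, so its length is at most $m2^{j+1}+(j+1)2^j\le3m2^j$. If $j=L$, then $d(x,y)\le R/2\le m2^L$. Hence
$$dsq(M_{m,L})\le3m. \tag{6.1}$$

Let $u\ge d$ be an additive tree. Call a pair *broken* if $u(x,y)\ge R/6$. The next lemma is a form of the known obstruction to embedding a cycle in a tree [Rabinovich and Raz, 1998; Gupta, 2001]. Fix a division of the circle into three equal arcs, the *thirds*.

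6.2. *Lemma.* Let $y_1,\dots,y_p$ be points of $M_{m,L}$ in cyclic order, repetitions allowed, that meet all three thirds. Then some pair $y_i,y_{i+1}$ (indices modulo $p$) is broken.

*Proof.* Suppose not. For each third, take the union of the tree segments $[y_i,y_{i+1}]$ with $y_i$ in that third. These three subtrees meet pairwise, so they have a common point. It is at tree distance less than $R/6$ from a point of each third. These three points then have mutual $d$-distances less than $R/3$. But they cut the circle into three arcs of length at most $2R/3$, and the longest has length at least $R/3$. Its ends are at distance at least $R/3$, a contradiction. ∎

The weights will make every possible break expensive. A related device is used for prioritized distortion in [Elkin, Filtser, and Neiman, 2018].

Let $\mu_0$ be the distribution of the point of $M_{m,L}$ nearest to a uniform point of the circle. Let $\mu_1$ give mass $g/2G$ to each end of each marked gap, $g$ being the length of the gap. Put $\mu=(\mu_0+\mu_1)/2$. Let $s_0=R/(6d)$ on broken pairs and $s_0=0$ elsewhere, so that $s_0\le\min\{s,R\}$. Put
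$$Q=\sum_{x\ne y}\mu(x)\mu(y)\,s_0(x,y)^2.$$

6.3. *Proposition.* If the ends of some marked gap form a broken pair, then $Q\ge c(m/L)^2$. Otherwise $Q\ge cL$.

*Proof.* A broken marked gap of length $g$ contributes at least
$$\Big(\frac g{4G}\Big)^2\Big(\frac R{6g}\Big)^2\ge\Big(\frac m{36L}\Big)^2.$$

Suppose that no marked gap is broken. For $4\le k\le L+3$, divide the circle into $2^k$ equal arcs, of length $\delta=R2^{-k}\ge1$. Choose independent uniform points $t_i$, one in each arc, and let $y_i$ be the point of $M_{m,L}$ nearest to $t_i$. The $y_i$ meet all three thirds, so some pair $y_i,y_{i+1}$ is broken.

For such a pair, $t_i$ and $t_{i+1}$ are both within $2\delta$ of $M_{m,L}$. For otherwise they lie in one gap of length more than $4\delta$. That gap is marked, and $y_i,y_{i+1}$ are among its ends, so the pair is not broken. It follows that $d(y_i,y_{i+1})\le6\delta$, and hence $s_0(y_i,y_{i+1})\ge2^k/36$.

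The products of consecutive arcs are disjoint, and each has normalized measure $4^{-k}$. Taking expectations and using $\mu\ge\mu_0/2$ gives
$$(\mu\otimes\mu)\{s_0\ge2^k/36\}\ge4^{-k-1}.$$
Multiply by $4^k$ and sum over the $L$ values of $k$. Since $\sum_{2^k\le36s_0}4^k\le Cs_0^2$, the result is $Q\ge cL$. ∎

6.4. *Remark.* A lower bound for $\sum_{x\ne y}\mu(x)\mu(y)s^q$ on $M_{m,L}$ passes to equal weights, at the loss of a factor $4$, by the usual duplication of points (see for instance [Bartal, Filtser, and Neiman, 2019]). Replace $x$ by $\lceil m2^L\mu(x)\rceil$ copies at mutual distance $1/2$. This leaves $dsq$ unchanged, and the copies of $x$ form a fraction at least $\mu(x)/2$ of the new space. Given a tree on the new space, restrict it to one independent random copy of each point and take expectations. Inequalities $d\le u$ and $u\le Td$ are inherited by the restriction.

*Proof of Theorem 2.2(ii) and (iii).* Since $s\ge1$, assume $D\ge300$. Let $m=\lfloor D/3\rfloor$, so that (6.1) applies. For $L=\lceil m^{2/3}\rceil$, Proposition 6.3 gives
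$$Q\ge cm^{2/3}. \tag{6.5}$$
With Remark 6.4 this proves (ii), and also (iii) when $\lambda>D^{2/3}$.

For $\lambda\le D^{2/3}$ take $L=\lceil2\lambda\rceil+6\le m$. Scaling $u$ down if necessary, assume $d\le u\le De^\lambda d$. Since $R/6>De^\lambda$, no gap of length $1$ is broken. By Lemma 6.2, applied to all the points, some marked gap is broken. Hence $Q\ge c(D/(1+\lambda))^2$, and Remark 6.4 completes the proof. ∎

## 7. Other means.

*Proof of Theorem 2.3.* Theorem 2.2 gives $A_2(D)\asymp D^{1/3}$, and $\|s\|_q$ is nondecreasing in $q$. Put $\eta=|q-2|$. We use repeatedly that $\eta^{-\eta}$ is bounded for $0<\eta\le1$. The lower bounds below hold for additive trees, and Remark 6.4 converts them to equal weights. They are trivial when the chosen $m$ is less than $100$.

Let $1\le q<2$. Integrating Corollary 4.6 gives $\mathbf E\,s^q\le C/\eta$, and so $A_q(D)\le C\eta^{-1/2}$. Also $A_q(D)\le A_2(D)$. For the lower bound take
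$$m=\lfloor\min\{D/3,\eta^{-3/2}\}\rfloor,\qquad L=\lceil m^{2/3}\rceil.$$
Then $R^\eta\le(2m2^L)^\eta\le C$. Since $s^q\ge R^{-\eta}s_0^2$, inequality (6.5) gives $\|s\|_q\ge cm^{1/3}$, as required.

Let $2<q\le3$, and put $A=D^{1/3}+\eta D$. Theorem 2.2(i) with $\lambda=1/\eta$ gives a tree with
$$\mathbf E\,s^q\le(De^{1/\eta})^\eta\,CA^2\le C(A/\eta)^\eta A^2\le CA^q.$$
For the lower bound, monotonicity supplies the term $D^{1/3}$. For the other term take $L=m=\lfloor D/3\rfloor$. Let every gap $g_i$ give mass $g_i^{q/2}/2W$ to each of its ends, where
$$W=\sum_ig_i^{q/2}\le2^{mq/2}\Big(m2^{-m\eta/2}+\sum_{i\ge0}2^{-i\eta/2}\Big)\le\frac{C\,2^{mq/2}}\eta.$$
By Lemma 6.2 some gap is broken. It contributes at least $(R/6)^q/4W^2$ to $\sum_{x\ne y}\mu(x)\mu(y)s^q$. Hence $\|s\|_q\ge cm\eta^{2/q}\ge c\eta D$.

Finally, let $3\le q\le\infty$. The case $q=3$ gives the lower bound $cD$. By (1.1), the single link tree $u=D\cdot sas$ gives the upper bound $D$. ∎

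7.1. *Remark.* For each fixed $q>2$, then, the single link guarantee $D$ cannot be improved by more than a factor depending on $q$. For each fixed $q<2$ it can be replaced by a constant. Throughout the window $|q-2|\le D^{-2/3}$ the worst case has order $D^{1/3}$.
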